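\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Posteriors for binary branching processes\\
through stochastic comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Piau's limit theorem for the posterior
distribution of the initial population and the parameter of a binary
branching process. Given the initial population, the posterior of the
parameter lies between two beta distributions in the stochastic order.
Their means and variances are enough to conclude, and no large
deviation estimate is needed.
\end{abstract}

\section{Introduction}

The subject of this note is Bayesian inference for a Galton--Watson
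process $(X_n)_{n\ge0}$ in which every individual has two children
with probability $U$ and one child with probability $1-U$. The
parameter $0<U<1$ and the initial population $X_0\ge1$ are unknown, and
the data are the sizes $X_{1:n}=(X_1,\ldots,X_n)$ of the next $n$
generations.

The question comes from polymerase chain reactions, where $X_0$ is a
number of molecules and $U$ is the efficiency of the reaction. A
Bayesian treatment is in Lalam and Jacob~(2007). Piau~(2008) took $X_0$
to be Poisson with unknown mean $\Lambda$, gave $\Lambda$ and $U$ their
Jeffreys priors, and found the limit of the posterior distribution of
$(X_0,U)$ when $n$ goes to infinity. This is his main theorem, and we
know of no proof of it other than the original one. For earlier
asymptotics of posteriors of Galton--Watson processes, see
Scott~(1987).

The difficulty is that the prior of $U$ changes with $n$. Its density
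contains a factor $q_n$ which increases from $\sqrt n$ to
$\sqrt{2^n-1}$ on the unit interval. Piau bounds $q_n$ by these two
values. He makes up for the exponential loss with exponential bounds on
beta tails, deduced from the normal approximation of Alfers and
Dinges~(1984), and he mentions large deviations of sums of exponential
variables as an alternative.

We avoid the loss altogether. Since $q_n(t)$ and $t^n/q_n(t)$ are both
nondecreasing, the factor $q_n$ moves the posterior upwards, but by no
more than the observation of $n$ additional divisions would. The number
of individuals observed is much larger than $n$, hence this has no
effect in the limit. The only tools we use without proof are the mean
and variance of beta distributions, Chebyshev's inequality and the
strong law of large numbers for coin tossing. The last one replaces
Piau's appeal to the existence and positivity of the limit of
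$X_n/(1+U)^n$.

That a monotone likelihood ratio implies a stochastic ordering is
classical, see section~1.C of Shaked and Shanthikumar~(2007). Piau
himself uses arguments of this kind for another purpose, to order his
limit distributions. Enclosing a posterior between two others in this
way is a known device of robust Bayesian analysis, see Arias-Nicol\'as,
Ruggeri and Su\'arez-Llorens~(2016), and also Ley, Reinert and
Swan~(2017) for related bounds on the effect of a prior. Our
contribution is the choice of the two bounds, and their use in place of
the tail estimates.

\section{Results}

We keep the terminology of Piau~(2008). A finite or infinite sequence
$(x_k)$ of positive integers is admissible when consecutive terms
satisfy $x_k\le x_{k+1}\le2x_k$. Write $s_n=x_1+\cdots+x_n$, with
$s_0=0$, and similarly $S_n=X_1+\cdots+X_n$. An infinite admissible
sequence is regular when $x_n/s_n$ has a positive limit, and its binary
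index is then
$$
B(x_{1:\infty})=\lim_{n\to\infty}\frac{x_{n+1}}{s_n}.
$$

\begin{definition}[Limit distributions]
For $r>0$ and an integer $x\ge1$, let $h(x)=\lceil x/2\rceil$ and let
$\mu(r,x)$ be the probability measure proportional to
$$
\sum_{y=h(x)}^x\binom{2y}{y}\binom{y}{x-y}\,r^y\,\delta_y.
$$
For $t$ in $]0,1]$, let $\varrho(t)=(1-t)^2/(4t)$.
\end{definition}

Jeffreys' principle gives a parameter a prior density proportional to
the square root of its Fisher information. As in Piau~(2008), it is
applied to $\Lambda$ and to $U$ separately, the information being that
of $X_{0:n}$, and the prior of $(\Lambda,U)$ is the product of the two
resulting measures. Here is theorem~1 of that paper.

\begin{theorem}[Posterior distributions]\label{t.main}
(1) Almost surely, the path of a binary branching process with
parameter $U$ is admissible and regular, with binary index $U$.

(2) Let $x_{1:\infty}$ be any regular admissible sequence whose binary
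index $u$ is in $]0,1[$. Under the Jeffreys priors, the distribution of
$(X_0,U)$ given $X_{1:n}=x_{1:n}$ converges weakly to
$\mu(\varrho(u),x_1)\otimes\delta_u$ when $n$ goes to infinity.
\end{theorem}

We deduce part (2) from a comparison which holds for every $n$. Let
$\beta(a,b)$ be the distribution on $]0,1[$ with density proportional
to $t^{a-1}(1-t)^{b-1}$. Its mean is $a/(a+b)$ and its variance is at
most $1/(a+b)$. For two distributions on $]0,1[$, write
$\mu_1\preceq\mu_2$ when $\mu_1([z,1[)\le\mu_2([z,1[)$ for every $z$.

\begin{proposition}[Beta bounds]\label{p.beta}
Let $n\ge1$, let $(y,x_1,\ldots,x_n)$ be admissible, and set
\begin{equation}\label{e.ab}
a=x_n-y+\tfrac12,\qquad b=s_{n-1}-x_n+2y+\tfrac12.
\end{equation}
Under the Jeffreys priors,
$$
\beta(a,b)\ \preceq\
\PP(U\in\cdot\mid X_0=y,\,X_{1:n}=x_{1:n})
\ \preceq\ \beta(a+n,b).
$$
\end{proposition}

Section~\ref{s.prelim} computes the posterior.
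Proposition~\ref{p.beta} is proved in section~\ref{s.beta} and
theorem~\ref{t.main} in section~\ref{s.main}. Section~\ref{s.rem}
records some by-products.

\section{Posterior distributions}

\subsection{Preliminaries}\label{s.prelim}

The formula below is the content of lemmas~1 and~2 of Piau~(2008), who
credits part of it to Lalam and Jacob~(2007). We derive it again for
completeness. Let
$$
q_n(t)=\Bigl(\sum_{k=0}^{n-1}(1+t)^k\Bigr)^{1/2}.
$$

\begin{lemma}\label{l.post}
Let $x_{1:n}$ be admissible. The posterior of $(X_0,U)$ given
$X_{1:n}=x_{1:n}$ is proper. It is carried by the pairs $(y,t)$ with
$h(x_1)\le y\le x_1$ and $0<t<1$, and its density is proportional to
\begin{equation}\label{e.post}
4^{-y}\binom{2y}{y}\binom{y}{x_1-y}\,t^{a-1}(1-t)^{b-1}\,q_n(t),
\end{equation}
where $a$ and $b$ depend on $y$ through \eqref{e.ab}.
\end{lemma}

\begin{proof}[Proof of lemma \ref{l.post}]
Fix $\Lambda=\lambda$ and $U=t$. Given the past, $X_k-X_{k-1}$ is
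binomial with parameters $X_{k-1}$ and $t$. Generations $0$ to $n-1$
contain $N=X_0+S_{n-1}$ individuals, of which $D=X_n-X_0$ divide. Up to
a factor depending on $X_{1:n}$ only, the likelihood of $X_{0:n}$ is
therefore
\begin{equation}\label{e.lik}
\mathrm{e}^{-\lambda}\frac{\lambda^{X_0}}{X_0!}\,
\binom{X_0}{X_1-X_0}\,t^{D}(1-t)^{N-D}.
\end{equation}
Since $\EE(X_k)=\lambda(1+t)^k$, one has $\EE(N)=\lambda q_n(t)^2$ and
$\EE(D)=t\,\EE(N)$. The Fisher informations of $\lambda$ and of $t$ are
thus
$$
\frac{\EE(X_0)}{\lambda^2}=\frac1\lambda
\qquad\mbox{and}\qquad
\frac{\EE(D)}{t^2}+\frac{\EE(N-D)}{(1-t)^2}
=\frac{\lambda\,q_n(t)^2}{t(1-t)},
$$
and the priors are proportional to $\dd\lambda/\sqrt\lambda$ and to
$q_n(t)\,\dd t/\sqrt{t(1-t)}$. The prior weight of $X_0=y$ is
$$
w_y=\int_0^\infty\mathrm{e}^{-\lambda}\frac{\lambda^y}{y!}
\frac{\dd\lambda}{\sqrt\lambda}
=\frac{\Gamma(y+\frac12)}{y!}=\sqrt\pi\,4^{-y}\binom{2y}{y}.
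$$
On the path $(y,x_{1:n})$, one has $a=D+\frac12$ and $b=N-D+\frac12$.
Multiplying \eqref{e.lik} by the priors and integrating over $\lambda$
gives \eqref{e.post}. The total mass is finite because $0\le D\le N$
and $q_n$ is bounded.
\end{proof}

\subsection{Proof of proposition \ref{p.beta}}\label{s.beta}

Let $f$ and $g$ be positive probability densities on $]0,1[$ with $g/f$
nondecreasing, and let $0<z<1$. If $g(z)\ge f(z)$, then $g\ge f$ on
$[z,1[$. Otherwise $g\le f$ on $]0,z]$. In both cases
$\int_z^1f\le\int_z^1g$.

By lemma~\ref{l.post}, the three distributions in the proposition have
densities proportional to $t^{a-1}(1-t)^{b-1}$ multiplied respectively
by
$$
1,\qquad q_n(t),\qquad t^n.
$$
It is thus enough to check that $q_n(t)$ and $t^n/q_n(t)$ are
nondecreasing. Both facts hold because $q_n^2$ is a polynomial with
nonnegative coefficients and degree less than $2n$: every monomial of
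$q_n(t)^2$ is nondecreasing, and every term of $q_n(t)^2/t^{2n}$ is
nonincreasing. \qed

\subsection{Proof of theorem \ref{t.main}}\label{s.main}

\emph{Part (1).} This amounts to the consistency of the estimator of
the offspring mean of Harris~(1948). We use the familiar coding of a
branching process by a random walk, see for instance Dwass~(1969).

Condition on $X_0$ and $U$. Number the individuals one generation after
another, and give individual $i$ exactly $1+\varepsilon_i$ children,
where the $\varepsilon_i$ are independent, equal to $1$ with
probability $U$ and to $0$ otherwise. The path is admissible, and
$$
X_{n+1}-X_0=\varepsilon_1+\cdots+\varepsilon_{X_0+S_n}.
$$
Since $S_n\ge n$, the strong law of large numbers gives
$X_{n+1}/S_n\to U$ almost surely. Then
$X_{n+1}/S_{n+1}\to U/(1+U)>0$, so the path is regular with binary
index $U$.

\medskip

\emph{Part (2).} Let $(T_n,U_n)$ have the distribution described in
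lemma~\ref{l.post}. We know that $x_n/s_{n-1}\to u>0$ and that
$s_{n-1}\ge n-1$. Hence $x_n\to\infty$ and, by Ces\`aro's lemma,
$s_{n-1}/n\to\infty$.

Fix $y$ between $h(x_1)$ and $x_1$. Since $a+b=s_{n-1}+y+1$, the two
beta distributions of proposition~\ref{p.beta} have variances at most
$1/s_{n-1}$, and their means
$$
\frac{x_n-y+\frac12}{s_{n-1}+y+1}
\qquad\mbox{and}\qquad
\frac{x_n-y+\frac12+n}{s_{n-1}+y+1+n}
$$
both tend to $u$. By Chebyshev's inequality, both distributions
converge to $\delta_u$. So does the distribution of $U_n$ given
$T_n=y$, which lies between them. Since $y$ ranges over a fixed finite
set, $U_n\to u$ in probability.

The last step is as in Piau~(2008). For fixed $t$, the expression
\eqref{e.post} is proportional to
$\binom{2y}{y}\binom{y}{x_1-y}\varrho(t)^y$, hence the distribution of
$T_n$ given $U_n=t$ is $\mu(\varrho(t),x_1)$ for every $n$. If
$\varphi$ is bounded and continuous, so is the function
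$$
\Phi(t)=\sum_{y=h(x_1)}^{x_1}\varphi(y,t)\,\mu(\varrho(t),x_1)(\{y\})
$$
on $]0,1[$. Therefore
$\EE(\varphi(T_n,U_n))=\EE(\Phi(U_n))\to\Phi(u)$, and $\Phi(u)$ is the
integral of $\varphi$ with respect to
$\mu(\varrho(u),x_1)\otimes\delta_u$. \qed

\subsection{Remarks}\label{s.rem}

The proof also covers the binary index $u=1$. With the convention
$\mu(0,x)=\delta_{h(x)}$, the map $t\mapsto\mu(\varrho(t),x)$ is
continuous on $]0,1]$, and one works on this interval instead of
$]0,1[$.

The weights $w_y$ may be replaced by any positive weights. The limit
posterior of $X_0$ is then proportional to
$w_y\binom{y}{x_1-y}(4\varrho(u))^y$. For example, suppose that
Jeffreys' principle is applied to the pair $(\Lambda,U)$ jointly. By
\eqref{e.lik} the information matrix is diagonal, and its determinant
is $q_n(t)^2/(t(1-t))$. The prior of $U$ is unchanged, the prior of
$\Lambda$ is $\dd\lambda$, and $w_y=1$. The limit is then the hitting
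time distribution which Piau~(2008) studies as an alternative to the
Bayesian estimator.

Finally, proposition~\ref{p.beta} gives the fluctuations of $U_n$ when
$0<u<1$. Recall that if $Y$ has distribution $\beta(a,b)$, with
$a+b\to\infty$ and $a/(a+b)\to u$, then $\sqrt{a+b}\,(Y-\EE(Y))$ is
asymptotically centered Gaussian with variance $u(1-u)$. Both means in
section~\ref{s.main} equal $x_n/s_{n-1}+O(n/s_{n-1})$, and
$n=o(\sqrt{s_{n-1}})$ because $s_n/s_{n-1}\to1+u$. Once centered at
$x_n/s_{n-1}$ and multiplied by $\sqrt{s_{n-1}}$, both beta bounds thus
have this Gaussian limit, for every $y$. Hence so does
$\sqrt{s_{n-1}}\,(U_n-x_n/s_{n-1})$.

\begin{thebibliography}{99}
\footnotesize

\bibitem{ad}
{\sc Alfers, Dieter and Dinges, Hermann} (1984).
A normal approximation for beta and gamma tail probabilities.
{\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte
Gebiete} {\bf 65}, 399--420.

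\bibitem{ars}
{\sc Arias-Nicol\'as, J. Pablo, Ruggeri, Fabrizio and Su\'arez-Llorens,
Alfonso} (2016).
New classes of priors based on stochastic orders and distortion
functions.
{\em Bayesian Analysis} {\bf 11}, 1107--1136.

\bibitem{dw}
{\sc Dwass, Meyer} (1969).
The total progeny in a branching process and a related random walk.
{\em Journal of Applied Probability} {\bf 6}, 682--686.

\bibitem{ha}
{\sc Harris, Theodore E.} (1948).
Branching processes.
{\em Annals of Mathematical Statistics} {\bf 19}, 474--494.

\bibitem{lj}
{\sc Lalam, Nadia and Jacob, Christine} (2007).
Bayesian estimation for quantification by real-time polymerase chain
reaction under a branching process model of the DNA molecules
amplification process.
{\em Mathematical Population Studies} {\bf 14}, 111--129.

\bibitem{lrs}
{\sc Ley, Christophe, Reinert, Gesine and Swan, Yvik} (2017).
Distances between nested densities and a measure of the impact of the
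prior in Bayesian statistics.
{\em Annals of Applied Probability} {\bf 27}, 216--241.
\\ Available at \texttt{arxiv.org/abs/1510.05826}

\bibitem{pi}
{\sc Piau, Didier} (2008).
Asymptotics of posteriors for binary branching processes.
\\ Available at \texttt{arxiv.org/abs/0806.1173}

\bibitem{sc}
{\sc Scott, David} (1987).
On posterior asymptotic normality and asymptotic normality of
estimators for the Galton--Watson process.
{\em Journal of the Royal Statistical Society, Series B} {\bf 49},
209--214.

\bibitem{ss}
{\sc Shaked, Moshe and Shanthikumar, J. George} (2007).
{\em Stochastic Orders}. Springer, New York.

\end{thebibliography}
\end{document}
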